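\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\ud}{{\rm d}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\mP}{{\mathcal P}}
\newcommand{\Plin}{{\mathcal P}_{\rm lin}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{Global bounds on the power harvested from a periodic heat bath}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much power a time-varying potential can draw from Brownian particles in a heat bath with smooth, positive, periodic temperature $T(t)$. The potential need not be quadratic or close to a fixed trap. We assume only a smooth periodic regime with standard integrability properties. For underdamped dynamics in $d$ dimensions, with any mass $m$ and friction $\gamma$, we prove three results. Without constraints, the supremum of the power is $d(\gamma k_B/m)\Var(\sqrt T)$. If the mean-square force never exceeds that of a nominal harmonic trap, the power is at most $(\max T/\min T)^7$ times the linear-response optimum for that trap, at every temperature amplitude. Under this force bound, or under a two-sided bound on the Hessian of the potential, the linear-response optimum is the global optimum to leading order in the amplitude. For overdamped dynamics with bounded Hessian we give explicit upper and lower bounds at every amplitude.
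\end{abstract}

\section{Introduction}
A small machine in a changing environment does not need two reservoirs to produce work. A single bath that warms and cools is enough, provided that the machine expands and contracts at the right moments. Carnot's theory limits the efficiency of such a device but says nothing about its power. Stochastic thermodynamics \cite{sekimoto} turns the question of power into a control problem, where the state is a probability density and the input is a potential.

Fu, Movilla Miangolarra, Taghvaei, Chen and Georgiou \cite{source} posed this problem for a scalar harmonic trap with gain $q_0+\epsilon u(t)$ and temperature $T_0+\epsilon T_1\cos\omega t$. They truncated the power at order $\epsilon^2$ and maximized the truncation, for both overdamped and underdamped dynamics. The linear-response theory of \cite{brandner,bauer} covers general temperature profiles. Summing the underdamped value of \cite[Theorem 2]{source} over $d$ coordinates and over the Fourier coefficients $\hat T_n$ of the temperature gives
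\begin{equation}\label{eq:Plin}
\Plin=\frac{d\,k_B}{T_0}\sum_{n\neq0}\frac{\gamma q_0\,|\hat T_n|^2}{4\gamma^2+4mq_0+m^2n^2\omega^2}.
\end{equation}
Such an expansion compares only protocols near the nominal trap. It does not exclude a better protocol far away, and it gives no bound at finite amplitude.

Later work reached finite amplitudes in two limiting models. For harmonic traps in a low-friction approximation, the maximal power was found in \cite{dkl} for two temperatures and in \cite{lowfriction} for any profile. In $d$ dimensions it reads
\begin{equation}\label{eq:Pinf}
\mP_\infty=\frac{d\,\gamma k_B}{m}\Var(\sqrt T),
\end{equation}
with the variance taken over a period. For overdamped dynamics and general potentials, \cite{fu21,fu22} bound the power in terms of the mean-square force or the Fisher information, and \cite{fu21} lists the underdamped case as open. Traps of bounded stiffness are studied in \cite{ye}, and numerically at general damping in \cite{chatterjee}. The trade-offs between power and efficiency in \cite{sst,ds} hold for general underdamped systems, but do not determine the maximal power for a given profile.

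Here we treat the full underdamped equation and optimize over all potentials, subject to the smoothness and integrability assumptions of Section~\ref{sec:model}. We show that $\mP_\infty$ is the exact supremum at every friction and amplitude. This gives the value of the underdamped problem of \cite{source} before truncation (Theorem~\ref{thm:free}). When the mean-square force is at most that of the nominal trap, the power is at most $(\max T/\min T)^7\,\Plin$, whatever the other parameters (Theorem~\ref{thm:force}). Under this constraint, or when the Hessian is bounded in norm by $q_0$, the global optimum is asymptotic to $\Plin$ at small amplitude. It falls short of $\mP_\infty$ by an amount of exact order $1/q_0$ for large $q_0$ (Theorem~\ref{thm:sharp}). Outside these two limits we obtain bounds on the constrained optimum, not its value.

Section~\ref{sec:model} sets up the models. Sections~\ref{sec:OD} and \ref{sec:UD} treat overdamped and underdamped dynamics, with each theorem stated at the end of its proof. Section~\ref{sec:sin} returns to the sinusoidal bath, and Section~\ref{sec:end} lists open questions.

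\section{Stochastic thermodynamic models}\label{sec:model}
\subsection{Langevin equations}
The underdamped model for a position $X_t\in\mathbb R^d$ and a velocity $v_t\in\mathbb R^d$ is
\begin{equation}\label{eq:UD}
\ud X_t=v_t\ud t,\qquad m\,\ud v_t=-\nabla U(t,X_t)\ud t-\gamma v_t\ud t+\sqrt{2\gamma k_BT(t)}\,\ud B_t,
\end{equation}
and the overdamped model is
\begin{equation}\label{eq:OD}
\gamma\,\ud X_t=-\nabla U(t,X_t)\ud t+\sqrt{2\gamma k_BT(t)}\,\ud B_t.
\end{equation}
Here $m,\gamma>0$ and $B_t$ is a standard Brownian motion. Throughout, $T$ is smooth, positive, nonconstant and of period $t_f=2\pi/\omega$. We write $\av{\cdot}$ for the average over a period, and set
\[
T_0=\av T,\quad T_h=\max T,\quad T_c=\min T,\quad R=T_h/T_c,\quad \hat T_n=\av{Te^{-in\omega t}},\quad \Var(\sqrt T)=\av T-\langle\sqrt T\rangle^2.
\]

\subsection{Cycles, power and constraints}
A \emph{cycle} is a pair $(U,\rho)$ of smooth $t_f$-periodic functions, where $\rho>0$ is a probability density solving the Fokker--Planck equation of the model. We include the following conditions, uniformly in $t$, in the definition. The functions $U$, $\partial_tU$ and the spatial derivatives of $U$ grow at most polynomially. The state, $\log\rho$, and every ratio $\partial^\alpha\rho/\rho$ (derivatives in the state variables) have finite moments of all orders under $\rho$. These conditions serve only to justify integration by parts and differentiation of expectations. No constant below depends on them.

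The power delivered by a cycle is
\[
\mP=-\av{\E\,\partial_tU(t,X_t)}.
\]
Given a nominal stiffness $q_0>0$, we consider two constraints on the actuation:
\begin{align}
\E|\nabla U(t,X_t)|^2&\le d\,q_0k_BT_0\quad\text{for all }t,\tag{F}\\
-q_0I\preceq\nabla^2U(t,x)&\preceq q_0I\quad\text{for all }t,x.\tag{S}
\end{align}
The force bound (F) is the constraint of \cite{fu21}. Its right side is the mean-square force in the trap $\frac12q_0|x|^2$ at equilibrium at temperature $T_0$. The stiffness bound (S) allows nonconvex and multi-well potentials. We write $\mP_F^*$ and $\mP_S^*$ for the supremum of $\mP$ over cycles satisfying (F) and (S), respectively.

\subsection{Energy and entropy balance}
In derivations we take $k_B=1$ and, for \eqref{eq:UD}, $m=1$. Theorems are stated in physical units. These are restored by replacing $T$ with $k_BT$ and, for \eqref{eq:UD}, $(\gamma,q_0)$ with $(\gamma/m,q_0/m)$, as the change of variable $x\mapsto\sqrt m\,x$ shows.

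Let $S=-\E\log\rho$ be the entropy, and put
\[
\xi=-\nabla_x\log\rho,\quad \varphi=-\nabla_v\log\rho,\quad J_x=\E|\xi|^2,\quad J_v=\E|\varphi|^2,\quad J_{xv}=\E[\xi\cdot\varphi].
\]
Integration by parts gives $\E[G\cdot\xi]=\E[\operatorname{div}_xG]$ and $\E[G\cdot\varphi]=\E[\operatorname{div}_vG]$. In particular,
\begin{equation}\label{eq:ibp}
\E[\nabla U\cdot\xi]=\E\Delta U,\qquad \E[v\cdot\varphi]=d,\qquad \E[\nabla U\cdot\varphi]=\E[v\cdot\xi]=0.
\end{equation}
We use the norm $\|G\|^2=\av{\E|G|^2}$, where $|\cdot|$ is the Frobenius norm for matrices.

For the overdamped model, It\^o's formula and periodicity of $\E U$ give
\begin{equation}\label{eq:ODbal}
\gamma\mP=\av{\E[T\Delta U-|\nabla U|^2]},\qquad \gamma\dot S=TJ_x-\E\Delta U.
\end{equation}
For the underdamped model, with $w=\E[v\cdot\nabla U]$, they give
\begin{equation}\label{eq:UDbal}
\mP=\av w,\qquad \frac12\frac{\ud}{\ud t}\E|v|^2=\gamma(dT-\E|v|^2)-w,\qquad \dot S=\gamma(TJ_v-d).
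\end{equation}
The term $\gamma(dT-\E|v|^2)$ is the heat flux from the bath. Since $S$ is periodic,
\begin{equation}\label{eq:TJ}
\av{TJ_v}=d,\qquad\text{and hence}\qquad\|\varphi\|^2\le d/T_c.
\end{equation}

\section{Performance for overdamped dynamics}\label{sec:OD}
Fix $\tau>0$ and subtract $\gamma\tau^2\langle\dot S\rangle=0$ from the first identity in \eqref{eq:ODbal}. By \eqref{eq:ibp},
\begin{align}
\gamma\mP&=\av{\E\big[(T+\tau^2)\nabla U\cdot\xi-|\nabla U|^2-\tau^2T|\xi|^2\big]}\label{eq:OD1}\\
&=\av{(\sqrt T-\tau)^2\,\E\Delta U}-\|\nabla U-\tau\sqrt T\,\xi\|^2.\label{eq:OD2}
\end{align}
Under (S), the choice $\tau=\langle\sqrt T\rangle$ in \eqref{eq:OD2} gives $\gamma\mP\le dq_0\Var(\sqrt T)$. Under (F), we maximize the integrand of \eqref{eq:OD1} over $\xi$ and obtain
\[
\gamma\mP\le dq_0T_0\av{\frac{(T-\tau^2)^2}{4\tau^2T}}.
\]
For $\tau^4=\av T/\av{1/T}$, the last average equals $\frac12(\sqrt{\av T\av{1/T}}-1)$.

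For a lower bound we make the square in \eqref{eq:OD2} vanish. Take $\tau=\av T/\langle\sqrt T\rangle$, which lies in $[\sqrt{T_c},\sqrt{T_h}]$, and define periodic functions $\Sigma$ and $q$ by
\[
\gamma\dot\Sigma=2(T-\tau\sqrt T),\qquad\min\Sigma=\tau\sqrt{T_h}/q_0,\qquad q=\tau\sqrt T/\Sigma.
\]
Then $0<q\le q_0$ and $\gamma\dot\Sigma=2(T-q\Sigma)$. Thus $U=\frac12q|x|^2$ and $\rho=N(0,\Sigma I)$ form a cycle satisfying (S). Since $\nabla U=\tau\sqrt T\xi$, identity \eqref{eq:OD2} gives $\gamma\mP\ge d(\min q)\Var(\sqrt T)$. Finally,
\[
\max\Sigma-\min\Sigma\le\frac12\int_0^{t_f}|\dot\Sigma|\,\ud t\le\frac{t_f}{\gamma}\sqrt{T_h}\big(\sqrt{T_h}-\sqrt{T_c}\big),
\]
so that $q_0/\min q\le\sqrt R\,[1+(\sqrt R-1)q_0t_f/\gamma]$. This proves the following.

\begin{thm}\label{thm:OD}
For cycles of the overdamped model \eqref{eq:OD}, at any temperature amplitude,
\[
\frac{1}{\sqrt R\,[1+(\sqrt R-1)q_0t_f/\gamma]}\cdot\frac{d\,k_Bq_0}{\gamma}\Var(\sqrt T)\;\le\;\mP_S^*\;\le\;\frac{d\,k_Bq_0}{\gamma}\Var(\sqrt T),
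\]
and
\[
\mP_F^*\le\frac{d\,q_0k_BT_0}{2\gamma}\Big(\sqrt{\av T\av{1/T}}-1\Big).
\]
\end{thm}

\begin{remark}
For $d=1$ and $T=T_0+\epsilon T_1\cos\omega t$, both bounds on $\mP_S^*$ equal $\epsilon^2k_Bq_0T_1^2/(8\gamma T_0)+O(\epsilon^3)$. The value in \cite[Theorem 1]{source} is therefore the global optimum under (S), to this order.
\end{remark}

\begin{remark}
Proposition 4 of \cite{fu22} states that $\mP_F^*\le\frac{dq_0k_BT_0}{4\gamma}(T_h\av{1/T}-1)$, and its tightness is left open there. It is not tight for any of the profiles considered here, because $2(\sqrt z-1)\le z-1$ and $\av T<T_h$.
\end{remark}

\section{Performance for underdamped dynamics}\label{sec:UD}
\subsection{Maximal power without constraints}\label{sec:free}
We start with an identity that holds for every cycle. Let $\tau>0$, and let $p(t)$ be smooth and periodic with
\[
b:=p-\frac{\dot p}{2\gamma}>0.
\]
Multiplying the energy balance in \eqref{eq:UDbal} by $p$ and averaging gives
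$\mP=\av{(1-p)w+\gamma d\,pT-\gamma b\,\E|v|^2}$.
Expanding the square below with \eqref{eq:ibp} and \eqref{eq:TJ} shows that this is the same as
\begin{equation}\label{eq:master}
\mP=d\gamma\av{pT-2\tau\sqrt{bT}+\tau^2}+\av{\frac{(1-p)^2}{4\gamma b}\E|\nabla U|^2}
-\gamma\Big\|\sqrt b\,v-\tau\sqrt T\varphi-\frac{1-p}{2\gamma\sqrt b}\nabla U\Big\|^2.
\end{equation}
For $p=1$ it reduces to
\begin{equation}\label{eq:p1}
\mP=d\gamma\av{(\sqrt T-\tau)^2}-\gamma\|v-\tau\sqrt T\varphi\|^2,
\end{equation}
a close relative of the entropic bounds on heat flux in \cite{sst,ds}. Taking $\tau=\langle\sqrt T\rangle$ gives $\mP\le\mP_\infty$.

To construct cycles, we prescribe the width of a Gaussian state and solve for the gain, as in inverse engineering \cite{chupeau}. Given a smooth periodic $\sigma>0$, let $\theta>0$ be the unique periodic solution of
\begin{equation}\label{eq:theta}
\frac{\ud}{\ud t}(\sigma^2\theta)=2\gamma\sigma^2(T-\theta),
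\end{equation}
and set
\begin{equation}\label{eq:gain}
s=\dot\sigma/\sigma,\qquad q=\theta/\sigma^2-\gamma s-\dot s-s^2.
\end{equation}
Substitution shows that $\Sigma_{11}=\sigma^2$, $\Sigma_{12}=\sigma\dot\sigma$, $\Sigma_{22}=\theta+\dot\sigma^2$ solve the Lyapunov equations
\[
\dot\Sigma_{11}=2\Sigma_{12},\qquad\dot\Sigma_{12}=\Sigma_{22}-q\Sigma_{11}-\gamma\Sigma_{12},\qquad\dot\Sigma_{22}=2\gamma(T-\Sigma_{22})-2q\Sigma_{12}.
\]
Also $\det\Sigma=\sigma^2\theta>0$. Hence $U=\frac12q|x|^2$, with $d$ independent centered Gaussian pairs of covariance $\Sigma$, is a cycle. It satisfies
\begin{equation}\label{eq:gauss}
\mP=d\gamma\av{T-\theta-\dot\sigma^2}=d\av{\theta s-\gamma\sigma^2s^2},\qquad\av q=\av{\theta/\sigma^2}-\av{s^2},\qquad\E|\nabla U|^2=dq^2\sigma^2.
\end{equation}
Multiplying $\sigma$ by a constant changes neither $\theta$ nor $s$.

With $\tau=\langle\sqrt T\rangle$, define
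\[
\theta_*=\tau\sqrt T,\qquad s_*=\gamma\Big(\frac{\sqrt T}{\tau}-1\Big)-\frac{\dot T}{4T},\qquad\sigma_*(t)=\exp\int_0^ts_*.
\]
Since $\av{s_*}=0$, the function $\sigma_*$ is periodic. Since $\theta_*s_*=\gamma(T-\theta_*)-\dot\theta_*/2$, the pair $(\sigma_*,\theta_*)$ solves \eqref{eq:theta}. For $\sigma=\delta\sigma_*$ we obtain
\begin{equation}\label{eq:stiff}
\mP=\mP_\infty-d\gamma\delta^2\av{\dot\sigma_*^2},\qquad q=\frac{\theta_*}{\delta^2\sigma_*^2}-\gamma s_*-\dot s_*-s_*^2.
\end{equation}
As $\delta\to0$, the gain becomes positive and $\mP\to\mP_\infty$. The leading term of $q$ is the low-friction protocol of \cite{lowfriction}.

One can also approach $\mP_\infty$ with a prescribed mean gain $q_0$, by using rapid modulation to confine the particle, as in a Paul trap \cite{paul}. Fix $\sigma$ and a smooth periodic $\psi\not\equiv0$. For large integers $n$ put $\sigma_n=\sigma+n^{-1}\psi\sin(n^2\omega t)$, with corresponding $\theta_n$ and $s_n$. Then $\theta_n\to\theta$ uniformly by \eqref{eq:theta}, while
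\[
n^{-2}\av{\dot\sigma_n^2}\to\tfrac12\omega^2\av{\psi^2},\qquad n^{-2}\av{s_n^2}\to\tfrac12\omega^2\av{\psi^2/\sigma^2}.
\]
Let $\delta_n^2=\av{\theta_n/\sigma_n^2}/(q_0+\av{s_n^2})$. By \eqref{eq:gauss}, the cycle of width $\delta_n\sigma_n$ has $\av q=q_0$ exactly, and
\[
\frac{\mP}{d\gamma}\to\av{T-\theta}-\av{\theta/\sigma^2}\frac{\av{\psi^2}}{\av{\psi^2/\sigma^2}}.
\]
Concentrating $\psi$ near a minimum of $\sigma$ shows that the supremum of $\mP/(d\gamma)$ at mean gain $q_0$ is at least $\av{T-\theta}-(\min\sigma)^2\av{\theta/\sigma^2}$.

Now take $\sigma=\chi\sigma_*$, where $\chi\le1$ is smooth and periodic, has minimum $\chi_0\in(0,1)$, and equals $1$ outside one short interval per period. Shrink the interval with $\chi_0$ fixed. Then $\sigma^2\to\sigma_*^2$ in $L^1$, so $\sigma^2\theta\to\sigma_*^2\theta_*$ uniformly by \eqref{eq:theta}. Bounded convergence gives $\av\theta\to\av{\theta_*}$ and $\av{\theta/\sigma^2}\to\av{\theta_*/\sigma_*^2}$. Since $\min\sigma\le\chi_0\max\sigma_*$, letting $\chi_0\to0$ completes the proof of the next theorem.

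\begin{thm}\label{thm:free}
For the underdamped model \eqref{eq:UD}, at any friction and temperature amplitude, the supremum of the power over all cycles is
\[
\mP_\infty=\frac{d\,\gamma k_B}{m}\Var(\sqrt T).
\]
The supremum is the same over potentials $\frac12q(t)|x|^2$ with $q>0$. It is also the same over potentials $\frac12q(t)|x|^2$ with prescribed mean $\av q=q_0$, if $q$ is allowed to change sign.
\end{thm}

\subsection{Maximal power under a force bound}
From now on we write
\[
\kappa=\frac{q_0}{\gamma^2},\qquad\nu_n=\frac{n\omega}{2\gamma},\qquad D_n=1+\kappa+\nu_n^2,\qquad\text{so that}\qquad\Plin=\frac{d\gamma}{4T_0}\sum_{n\ne0}\frac{\kappa|\hat T_n|^2}{D_n}.
\]
We seek a multiplier $p$ for which \eqref{eq:master} is comparable to $\Plin$. The difficulty is to keep $b$ positive at large amplitude. A change of time achieves this.

Let $\tilde T$ be the periodic solution of $\ud\tilde T/\ud t=2\gamma(T-\tilde T)$, that is, the kinetic temperature of a free particle. It takes values in $[T_c,T_h]$. The ratio $a=T/\tilde T$ lies in $[1/R,R]$, and $\av a=1$ because $\ud\log\tilde T/\ud t=2\gamma(a-1)$. Define
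\[
\av G_a=\av{aG},\qquad\partial=\frac{1}{2\gamma a}\frac{\ud}{\ud t}.
\]
The operator $\partial$ is skew-adjoint for $\av\cdot_a$, and $(1+\partial)(1/\tilde T)=1/T$.

Consider, for periodic $Y$ and constant $c$, the convex functional
\[
\mathcal J(Y,c)=\av{\kappa(Y-1/\tilde T)^2+(Y-c)^2+(\partial Y)^2}_a.
\]
It is minimized by $c=\langle1/\tilde T\rangle_a$ and the periodic solution $Y$ of the first equation below. The second equation, for $V=Y+\partial Y$, follows on applying $1+\partial$:
\[
(1+\kappa-\partial^2)Y=c+\kappa/\tilde T,\qquad(1+\kappa-\partial^2)V=c+\kappa/T.
\]
Evaluating these equations at the extrema of $Y$ and $V$ shows that both functions, like $c$, lie in $[1/T_h,1/T_c]$.

Choose $p=1/(\tilde TY)$ and $\tau=c^{-1/2}$. Then
\[
b=p-a\,\partial p=\frac{aV}{\tilde TY^2}>0,
\]
and \eqref{eq:master} with (F) gives
\begin{equation}\label{eq:FY}
\frac{\mP}{d\gamma}\le\av{\frac1Y-\frac{2\tau\sqrt V}{Y}+\tau^2}_a+\frac{\kappa T_0}{4}\av{\frac{\tilde T}{a^2V}\,(Y-1/\tilde T)^2}_a.
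\end{equation}
The first integrand equals
\[
(Y^{-1/2}-c^{-1/2})^2+\tau Y^{-3/2}(\sqrt V-\sqrt Y)^2-\tau Y^{-3/2}\partial Y.
\]
Its last term has zero average under $\av\cdot_a$. By the mean value theorem, the other two sum to at most $\frac14T_h^3[(Y-c)^2+(\partial Y)^2]$. In the second term of \eqref{eq:FY} we have $T_0\tilde T/(a^2V)\le R^2T_h^3$. Therefore
\begin{equation}\label{eq:FJ}
\mP\le\tfrac14d\gamma R^2T_h^3\,\min\mathcal J.
\end{equation}

To estimate the minimum, let $Z$ be the periodic solution of $(1+\kappa)Z-\ddot Z/(4\gamma^2)=T_0+\kappa\tilde T$. Evaluation at its extrema gives $T_c\le Z\le T_h$. For $n\neq0$, the Fourier coefficients of $\tilde T$ are $\hat T_n/(1+i\nu_n)$, and those of $Z$ are $\kappa/D_n$ times these. Both functions have mean $T_0$. Using $1/R\le a\le R$ and then Parseval's identity,
\[
\mathcal J\Big(\frac1Z,\frac1{T_0}\Big)\le\frac{R}{T_c^4}\av{\kappa(Z-\tilde T)^2+(Z-T_0)^2+\frac{\dot Z^2}{4\gamma^2}}=\frac{R}{T_c^4}\sum_{n\ne0}\frac{\kappa|\hat T_n|^2}{D_n}.
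\]
Inserting this in \eqref{eq:FJ} and using $T_0\le T_h$ proves the following.

\begin{thm}\label{thm:force}
Every cycle of the underdamped model \eqref{eq:UD} that satisfies {\rm(F)} obeys
\[
\mP\le\Big(\frac{T_h}{T_c}\Big)^7\,\frac{d\,k_B}{T_0}\sum_{n\neq0}\frac{\gamma q_0\,|\hat T_n|^2}{4\gamma^2+4mq_0+m^2n^2\omega^2}=R^7\,\Plin.
\]
No smallness is required of the amplitude or of $m,\gamma,q_0,\omega$.
\end{thm}

\subsection{Estimates under a stiffness bound}
Condition (S) does not bound the force, so the second term of \eqref{eq:master} is no longer controlled. Instead we bound the power in terms of $J_x$, and then bound $J_x$ in terms of the stiffness.

Let $S_x$ be the entropy of the position marginal, let $\bar v=\E[v\,|\,X]$, and define $\vartheta(t)$ by $S-S_x=\frac d2\log(2\pi e\vartheta)$. A density on $\mathbb R^d$ with entropy $\frac d2\log(2\pi e\vartheta)$ has total variance at least $d\vartheta$ and, by Stam's inequality, Fisher information at least $d/\vartheta$; see \cite{dct}. We apply both facts to the conditional law of $v$ given $X$. Jensen's inequality then yields
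\[
\E|v|^2\ge d\vartheta+\E|\bar v|^2,\qquad J_v\ge d/\vartheta.
\]
With \eqref{eq:UDbal}, these give
\[
\mP\le\gamma\av{d(T-\vartheta)-\E|\bar v|^2},\qquad0\le\dot S_x+\frac{d\,\dot\vartheta}{2\vartheta}-\gamma d\Big(\frac T\vartheta-1\Big).
\]
Multiply the second inequality by a smooth periodic $\lambda>0$, average, and add it to the first. For any constant $c$,
\[
\mP\le\av{(\lambda-c)\dot S_x-\gamma\E|\bar v|^2}+d\av{\gamma\Big(T+\lambda-\vartheta-\frac{\lambda T}{\vartheta}\Big)-\frac{\dot\lambda}{2}\log\vartheta}.
\]
The position marginal is transported by $\bar v$ and has logarithmic gradient $-\E[\xi\,|\,X]$, so $\dot S_x=\E[\bar v\cdot\xi]$. The first integrand is thus at most $(\lambda-c)^2J_x/(4\gamma)$. In the second, write $\vartheta=\sqrt{\lambda T}e^z$, use $2\cosh z\ge2+z^2$, and maximize over $z$. Since $-\langle\dot\lambda\log(\lambda T)\rangle=\langle\lambda\dot T/T\rangle$, we obtain, for every cycle,
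\begin{equation}\label{eq:fisher}
\mP\le\frac{\av{(\lambda-c)^2J_x}}{4\gamma}+d\av{\gamma(\sqrt T-\sqrt\lambda)^2+\frac{\dot\lambda^2}{16\gamma\sqrt{\lambda T}}+\frac{\lambda\dot T}{4T}}.
\end{equation}

To estimate $J_x$ we use the mixed term $J_{xv}$, a device from hypocoercivity \cite{villani}. Put $H=\nabla^2U$ and
\[
\mathcal L=\partial_t+v\cdot\nabla_x-(\nabla U+\gamma v)\cdot\nabla_v-\gamma T(\Delta_v-2\varphi\cdot\nabla_v).
\]
Since $\E\Delta_vG=\E[\varphi\cdot\nabla_vG]$, It\^o's formula gives $\frac{\ud}{\ud t}\E G=\E\mathcal LG$. The Fokker--Planck equation for $h=-\log\rho$ reads
\[
\partial_th+v\cdot\xi-(\nabla U+\gamma v)\cdot\varphi=\gamma T(\Delta_vh-|\varphi|^2)-\gamma d.
\]
Differentiating it gives $\mathcal L\xi=H\varphi$ and $\mathcal L\varphi=\gamma\varphi-\xi$. The product rule $\mathcal L(FG)=F\mathcal LG+G\mathcal LF-2\gamma T\,\nabla_vF\cdot\nabla_vG$ now yields
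\begin{align}
\dot J_x&=2\E[\xi\cdot H\varphi]-2\gamma T\,\E|\nabla_v\xi|^2,\label{eq:Jx}\\
\dot J_v&=-2J_{xv}+2\gamma J_v-2\gamma T\,\E|\nabla_v\varphi|^2,\label{eq:Jv}\\
\dot J_{xv}&=\E[\varphi\cdot H\varphi]-J_x+\gamma J_{xv}-2\gamma T\,\E[\nabla_v\xi:\nabla_v\varphi].\label{eq:Jxv}
\end{align}

Assume (S). Let $y=\sqrt{d/T_c}$ and write $\|\xi\|=y\zeta$. Averaging \eqref{eq:Jx} and \eqref{eq:Jv}, and using $\|\varphi\|\le y$, gives
\begin{equation}\label{eq:second}
\gamma\|\sqrt T\,\nabla_v\xi\|^2\le q_0y^2\zeta,\qquad\gamma\|\sqrt T\,\nabla_v\varphi\|^2\le y^2(\zeta+\gamma).
\end{equation}
Averaging \eqref{eq:Jxv} then gives
\[
\zeta^2\le q_0+\gamma\zeta+2\sqrt{q_0\zeta(\zeta+\gamma)}\le q_0+\gamma\zeta+\sqrt{q_0}\,(2\zeta+\gamma).
\]
This fails for $\zeta\ge\gamma+3\sqrt{q_0}$. Hence
\begin{equation}\label{eq:Jmean}
\av{J_x}\le\frac{d}{T_c}\big(\gamma+3\sqrt{q_0}\big)^2.
\end{equation}

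We also need a time-weighted estimate with the sharp constant. Set $r=v-T\varphi$ and $N=\nabla_v\varphi-I/T$, both of which vanish at equilibrium. By \eqref{eq:ibp}, $TJ_{xv}=-\E[r\cdot\xi]$ and $TJ_v-d=-\E[r\cdot\varphi]$. Therefore
\begin{equation}\label{eq:small}
\av{|J_{xv}|}\le\|r\|\,\|\xi\|/T_c,\qquad\av{|J_v-d/T|}\le\|r\|\,\|\varphi\|/T_c.
\end{equation}
Because $\E\operatorname{tr}\nabla_v\varphi=J_v$ and $\E\operatorname{tr}\nabla_v\xi=J_{xv}$, equations \eqref{eq:Jv} and \eqref{eq:Jxv} can be rewritten as
\begin{align*}
\dot J_v&=-2J_{xv}-2\gamma(J_v-d/T)-2\gamma T\,\E|N|^2,\\
\dot J_{xv}&=\E[\varphi\cdot H\varphi]-J_x-\gamma J_{xv}-2\gamma T\,\E[\nabla_v\xi:N].
\end{align*}
Averaging the first gives $\gamma\|\sqrt TN\|^2\le\|r\|(\|\xi\|+\gamma\|\varphi\|)/T_c$. Multiplying the second by a smooth periodic $g\ge0$ and averaging gives
\[
\av{gJ_x}\le q_0\av{gJ_v}+\av{(\dot g-\gamma g)J_{xv}}+2\gamma(\max g)\,\|\sqrt T\,\nabla_v\xi\|\,\|\sqrt TN\|.
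\]
Together with \eqref{eq:TJ} and \eqref{eq:second}--\eqref{eq:small}, this proves that under (S)
\begin{equation}\label{eq:weighted}
\av{gJ_x}\le dq_0\av{g/T}+C\big(\|r\|+\|r\|^{1/2}\big).
\end{equation}
Here $C$ depends only on $d,\gamma,q_0,g$ and a positive lower bound for $T$. In particular, it does not depend on the potential.

\subsection{Small amplitudes and stiff traps}\label{sec:sharp}
Let $T=T_0(1+\epsilon f)$, with $f$ fixed, smooth, periodic and of mean zero, and let $\epsilon\downarrow0$. Define a smooth real function $\ell$ of mean zero by
\[
\hat\ell_n=(1-i\nu_n)\hat f_n/D_n.
\]
Since $R=1+O(\epsilon)$, Theorem~\ref{thm:force} gives $\mP_F^*\le\Plin+O(\epsilon^3)$.

For the upper bound under (S), it suffices to consider cycles with $\mP\ge0$. For these, \eqref{eq:p1} with $\tau=\sqrt{T_0}$ gives $\|v-\sqrt{T_0T}\,\varphi\|=O(\epsilon)$. By \eqref{eq:TJ}, $\|r\|=O(\epsilon)$, uniformly over all such cycles. So \eqref{eq:weighted} gives
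\[
\av{\ell^2J_x}\le\frac{dq_0}{T_0}\av{\ell^2}+O(\epsilon^{1/2}).
\]
Take $c=T_0$ and $\lambda=T_0(1+\epsilon\ell)$ in \eqref{eq:fisher}, and expand in $\epsilon$:
\begin{align*}
\mP&\le\frac{\epsilon^2d\gamma T_0}{4}\av{\kappa\ell^2+(f-\ell)^2+\frac{\dot\ell^2}{4\gamma^2}+\frac{\ell\dot f}{\gamma}}+O(\epsilon^{5/2})\\
&=\frac{\epsilon^2d\gamma T_0}{4}\av{\kappa\ell^2+\Big(f-\ell-\frac{\dot\ell}{2\gamma}\Big)^2}+O(\epsilon^{5/2}).
\end{align*}
The function $f-\ell-\dot\ell/(2\gamma)$ has Fourier coefficients $\kappa\hat f_n/D_n$, so the last average is $\sum_n\kappa|\hat f_n|^2/D_n$. Hence $\mP_S^*\le\Plin+O(\epsilon^{5/2})$.

For a matching cycle, use \eqref{eq:theta} and \eqref{eq:gain} with
\begin{equation}\label{eq:protocol}
\sigma^2=\frac{T_0}{q_0}(1+\Lambda\epsilon)\exp\Big(2\epsilon\int_0^ts_1\Big),\qquad s_1=\frac{\gamma\kappa}{2}\ell,
\end{equation}
where $\Lambda$ is a constant. Then $s=\epsilon s_1$ and $\theta=T_0(1+\epsilon\theta_1)+O(\epsilon^2)$, where $\theta_1$ is the periodic solution of $\theta_1+\dot\theta_1/(2\gamma)=f-\kappa\ell/2$. By \eqref{eq:gauss},
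\[
\mP=\frac{\epsilon^2d\gamma\kappa T_0}{4}\av{2\theta_1\ell-\ell^2}+O(\epsilon^3),
\]
and
\[
\av{2\theta_1\ell-\ell^2}=\sum_n|\hat f_n|^2\Big(\frac2{D_n}-\frac{\kappa}{D_n^2}-\frac{1+\nu_n^2}{D_n^2}\Big)=\sum_n\frac{|\hat f_n|^2}{D_n}.
\]
Thus $\mP=\Plin+O(\epsilon^3)$. The gain is
\begin{equation}\label{eq:u1}
q=q_0\big(1+\epsilon(u_1-\Lambda)\big)+O(\epsilon^2),\qquad u_1=\theta_1-2\int_0^ts_1-\frac{\gamma s_1+\dot s_1}{q_0},
\end{equation}
and $q^2\sigma^2=q_0T_0\big(1+\epsilon(2u_1+2\int_0^ts_1-\Lambda)\big)+O(\epsilon^2)$. For a large fixed $\Lambda$ and all small $\epsilon$, this cycle satisfies both (F) and (S).

Next fix $T$, at any amplitude, and let $q_0\to\infty$. Take $\delta^2=\Lambda/q_0$ in \eqref{eq:stiff}, again with $\Lambda$ large and fixed. For large $q_0$ the resulting cycle satisfies (F) and (S), and it has $\mP=\mP_\infty-O(1/q_0)$.

For the converse, let $\tau=\langle\sqrt T\rangle$ and let $\mu>0$ be small. Under (F), take $p=1-\mu\theta_*s_*$ in \eqref{eq:master}. To first order in $p-1$, the first term of \eqref{eq:master} changes by
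\[
d\av{(p-1)\big(\gamma(T-\theta_*)-\dot\theta_*/2\big)}=d\av{(p-1)\theta_*s_*}.
\]
Under (S), take $c=\tau^2$ and $\lambda=\tau^2+\mu s_*$ in \eqref{eq:fisher}. To first order in $\lambda-c$, the second term of \eqref{eq:fisher} changes by $-d\av{(\lambda-c)s_*}$, and the first term is controlled by \eqref{eq:Jmean}. We obtain
\[
\mP_F^*\le\mP_\infty-d\mu\av{\theta_*^2s_*^2}+C(1+q_0)\mu^2,\qquad
\mP_S^*\le\mP_\infty-d\mu\av{s_*^2}+C(1+q_0)\mu^2,
\]
with $C$ independent of $q_0$ and $\mu$. Both averages are positive, since $s_*>0$ where $T$ is maximal. Choosing $\mu$ to be a small multiple of $1/q_0$ completes the proof of our last theorem.

\begin{thm}\label{thm:sharp}
Consider cycles of the underdamped model \eqref{eq:UD}, with $d,m,\gamma,\omega$ fixed.
\begin{enumerate}
\item[(i)] Fix $q_0$, $T_0$ and a smooth periodic $f\not\equiv0$ of mean zero, and let $T=T_0(1+\epsilon f)$. Then $\Plin$ is a positive multiple of $\epsilon^2$, and for some $C$ and all small $\epsilon>0$,
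\[
|\mP_F^*-\Plin|\le C\epsilon^3,\qquad-C\epsilon^3\le\mP_S^*-\Plin\le C\epsilon^{5/2}.
\]
\item[(ii)] Fix $T$. There are constants $0<c_1<c_2$ such that, for all large $q_0$, both $\mP_F^*$ and $\mP_S^*$ lie in
\[
[\,\mP_\infty-c_2/q_0,\ \mP_\infty-c_1/q_0\,].
\]
\end{enumerate}
In both cases the lower bounds are achieved by quadratic potentials.
\end{thm}

\begin{remark}
Every cycle satisfies (F) for all large $q_0$. By part (ii), the supremum in Theorem~\ref{thm:free} is therefore not attained.
\end{remark}

\subsection{Efficiency at maximal power}
As in \cite{source}, let the efficiency $\eta$ be the power divided by the average of the positive part of the heat flux. By \eqref{eq:ibp}, $\E|v|^2-d\theta_*=\E[v\cdot(v-\theta_*\varphi)]$. If $\mP\ge0$, then $\|v\|^2\le dT_0$ by \eqref{eq:UDbal}, and \eqref{eq:p1} gives
\[
\av{\big|\E|v|^2-d\theta_*\big|}\le\sqrt{dT_0(\mP_\infty-\mP)/\gamma}.
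\]
Along every sequence of cycles with $\mP\to\mP_\infty$, the heat flux therefore converges in $L^1$ to $\gamma d(T-\theta_*)$, and
\[
\eta\to\frac{\Var(\sqrt T)}{\av{\big(T-\langle\sqrt T\rangle\sqrt T\big)_+}}.
\]
The limit does not depend on the mass, the friction or the shape of the potentials. Evaluated on a two-level profile, the right side is the Curzon--Ahlborn value $1-\sqrt{T_c/T_h}$, found at low friction in \cite{dkl}.

\section{The sinusoidal bath}\label{sec:sin}
Let $d=1$ and $T=T_0+\epsilon T_1\cos\omega t$, with $0<\epsilon T_1<T_0$. Theorem 2 of \cite{source} is written in terms of $\alpha=4q_0\gamma-3\omega^2\gamma m$ and $\beta=\omega(2\gamma^2+4q_0m-\omega^2m^2)$. With $W=4\gamma^2+4mq_0+m^2\omega^2$ we have $2\gamma\beta-\alpha\omega m=\gamma\omega W$. The leading-order power found there is thus
\[
\Plin=\frac{\epsilon^2k_B\gamma q_0T_1^2}{2T_0W}.
\]

The controls agree as well. For $m=1$, the functions $s_1$ and $\theta_1$ of Section~\ref{sec:sharp} have complex amplitudes $q_0(2\gamma-i\omega)/W$ and $(4\gamma^2+2q_0-2i\gamma\omega)/W$, in units of $T_1/T_0$. By \eqref{eq:u1}, the oscillating part of $u_1$ has amplitude $(\beta+i\alpha)/(\omega W)$ in the same units. This is the control law of \cite{source}. After an $O(\epsilon)$ reduction of the mean gain, no cycle satisfying (F) or (S) improves on it at order $\epsilon^2$.

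Without such a constraint the conclusion is false. By Theorem~\ref{thm:free}, the untruncated problem has the value
\[
\mP_\infty=\frac{\gamma k_B}{m}\Big[T_0-\frac{4}{\pi^2}(T_0+\epsilon T_1)\,E(k)^2\Big],\qquad k^2=\frac{2\epsilon T_1}{T_0+\epsilon T_1},
\]
where $E(k)=\int_0^{\pi/2}(1-k^2\sin^2z)^{1/2}\,\ud z$. This remains so when the mean gain is fixed at $q_0$ and the gain may change sign. As $\epsilon\to0$,
\[
\frac{\mP_\infty}{\Plin}\to1+\frac{4\gamma^2+m^2\omega^2}{4mq_0}.
\]
For example, take $\gamma=T_0=1$, $\omega=2$, $\epsilon T_1=0.5$ and $q_0=10$, as in the simulations of \cite{source}, and $m=k_B=1$. Then $\Plin\approx0.0260$ and $\mP_\infty\approx0.0330$.

\section{Concluding remarks}\label{sec:end}
For smooth periodic operation of an underdamped ensemble, we have determined the maximal power without constraints and bounded it at every amplitude under a force constraint. We have also shown that, under a force or stiffness constraint, linear response gives the global optimum to leading order at small amplitude. The exact constrained optimum at finite amplitude remains open, and we do not claim that the exponents $7$ and $5/2$ are optimal. It would be useful to know whether a bound as uniform as Theorem~\ref{thm:force} holds under the stiffness constraint.

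\end{document}
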